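# Exact Secrecy Capacity of the Gaussian Wiretap Multiple-Access Channel on Open Sets of Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real $K$-user Gaussian wiretap multiple-access channel (GW-MAC) with known gains under weak secrecy. Apart from degraded channels, its capacity has been described by bounds and by secure degrees of freedom (s.d.o.f.). We find the sum secure capacity exactly, at finite SNR, on an explicit set of non-degraded channels that has nonempty interior for every $K\ge2$. On this set, independent users attain the Sato-type upper bound by aligning lattices at a virtual receiver. We then find how far this behavior extends when the angle between the two gain vectors is of order $\mathrm{SNR}^{-\gamma/2}$, $0<\gamma<1$, in almost any direction. At high SNR the whole capacity region is the simplex given by the bound if $\gamma>1/K$, and the sum capacity meets the bound with vanishing gap if $\gamma>1/(K(K-1)+1)$. Both thresholds are sharp. Finally, for two users with fixed gains in an explicit range, we prove a new converse. For almost all such gains it determines one side of the high-SNR capacity region, away from the sum-rate corner, with vanishing gap.

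## I. Introduction

Structured codes are known to protect messages in multiuser channels where i.i.d. Gaussian codes cannot. For the GW-MAC, Tekin and Yener found the sum secure capacity in the degraded case [3] and gave Gaussian inner bounds in general [4]. These inner bounds saturate as the power grows. Lattice codes and real alignment remove the saturation [5], [6]. Xie and Ulukus showed that the sum s.d.o.f. is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains [7], and they later found the s.d.o.f. region [8].

At finite SNR, Babaheidarian and Salimi [2] obtained a lower bound from compute-and-forward [14], [15]. Babaheidarian, Salimi and Papadimitratos [1] added aligned cooperative jamming in order to reach the optimal s.d.o.f. On the converse side, Ekrem and Ulukus [9] gave approximations for weak eavesdroppers, and Fritschek and Wunder [10] gave constant-gap results for two users at certain signal strengths. Tang *et al.* [11] derived a Sato-type bound for one user with a helper. They noted that it is tight for degraded channels, and numerically fairly close for nearly degraded ones. None of these works determines the sum capacity on an open set of gains.

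In this paper we address the question behind [1]: what is the capacity itself, beyond its pre-log? We give three answers.

1. The Sato-type bound is the exact sum secure capacity under either of two explicit finite-SNR conditions on the gains (Theorem 1). Under the first, we obtain the whole capacity region.
2. For almost every family of nearly parallel gains of the form (6), the bound is asymptotically tight when its pre-log is below $\frac{K(K-1)}{K(K-1)+1}$, and it is not tight when its pre-log is above that value (Theorem 2). For $K\ge3$ the proof uses the alignment pattern of [1], [7] with very unequal powers.
3. For fixed non-parallel gains and high SNR the Sato-type bound is loose. For two users in an explicit range of gains we replace it by a new bound on $2R_1+R_2$, whose constant term is exact for almost all gains in that range (Theorem 3).

Section II defines the model and Section III states the results. Section IV presents the schemes and their security, and Section V proves the converses. Section VI gives numerical examples and Section VII concludes. The remaining proofs are in the Appendix.

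## II. System model

There are $K\ge2$ users. In each channel use the receiver and the eavesdropper observe

$$Y=\sum_{\ell=1}^K h_\ell X_\ell+Z,\qquad Y_E=\sum_{\ell=1}^K g_\ell X_\ell+Z_E. \tag{1}$$

The noises are standard Gaussian and i.i.d. over time. The real gain vectors $\mathbf h,\mathbf g$ are known to everyone and are not parallel. Powers are absorbed into the gains, so a codeword of length $N$ satisfies $\|\mathbf x_\ell\|^2\le N$. User $\ell$ encodes an independent uniform message $W_\ell$ using private randomness only.

**Definition 1.** A rate tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with rates at least $R_\ell-\epsilon$, error probability at most $\epsilon$, and $I(W_1,\dots,W_K;Y_E^N)\le N\epsilon$. The set of achievable tuples is $\mathcal C$, and the largest sum rate in $\mathcal C$ is $C_\Sigma$.

Logarithms are natural. We write $H$ for discrete entropy and $\mathsf h$ for differential entropy, including entropy modulo a lattice with respect to Lebesgue measure. A symbol without its user index denotes the tuple over all users.

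## III. Main results

Put $\sigma_h=1+\|\mathbf h\|^2$, $\sigma_g=1+\|\mathbf g\|^2$ and $c=\mathbf h\cdot\mathbf g$. Since $\sigma_h\sigma_g>(1+|c|)^2$, the equation

$$(c+\rho)(1+\rho c)=\rho\,\sigma_h\sigma_g \tag{2}$$

has exactly one root $\rho\in(-1,1)$, and $\rho c\ge0$. Define

$$\mu=\frac{\sigma_h}{1+\rho c},\quad \nu=\frac{\sigma_g}{1+\rho c},\quad \mathbf b=\mathbf h-\rho\mathbf g,\quad \mathbf a=\mathbf g-\rho\mathbf h,\quad \bar C=\tfrac12\log\mu. \tag{3}$$

*Condition A* holds if all $b_\ell\ne0$ and there are $K-1$ linearly independent vectors $\mathbf w\in\mathbb Z^K$ with $\sum_\ell w_\ell=0$ and

$$(\mu-1)(1-\rho^2)\left[\sum_\ell\frac{w_\ell^2}{b_\ell^2}+\Big(\sum_\ell\frac{g_\ell w_\ell}{b_\ell}\Big)^2\right]\le1. \tag{4}$$

*Condition B* is the same with $(\mu,\mathbf b,\mathbf g)$ replaced by $(\nu,\mathbf a,\mathbf h)$.

**Theorem 1.** *For every channel, $C_\Sigma\le\bar C$. If Condition A or Condition B holds, then*

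$$C_\Sigma=\bar C=\frac12\log\frac{1+\|\mathbf h\|^2}{1+\rho\,\mathbf h\cdot\mathbf g}.$$

*Under Condition A, and also under Condition B when $K=2$,*

$$\mathcal C=\Big\{R\in\mathbb R_+^K:\ \sum_\ell R_\ell\le\bar C\Big\}. \tag{5}$$

**Corollary 1.** *The capacity region is (5) in each of the following cases.*

*(a) $K=2$, and either $|b_1b_2|\ge(\mu-1)(1-\rho^2)\sqrt{\sigma_g}$ or $|a_1a_2|\ge(\nu-1)(1-\rho^2)\sqrt{\sigma_h}$.*

*(b) $K$ is arbitrary, and $(\mathbf h,\mathbf g)$ is sufficiently close to a pair $(t\mathbf g^0,\mathbf g^0)$ with $t>1$ and $(g^0_\ell)^2\ge2$ for all $\ell$.*

**Remark 1.** The number $\mu$ is the largest generalized eigenvalue of $(I+\mathbf h\mathbf h^T,\,I+\mathbf g\mathbf g^T)$. Hence $\bar C$ is the secrecy capacity of one $K$-antenna transmitter whose input covariance is at most $I$ [12], [13]. When (5) holds, any single user attains this rate with helpers who know nothing about its message.

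The next theorem shows how close to parallel the gains must be. Fix $\kappa\neq0$, nonzero numbers $\bar h_\ell$, a vector $\xi\in\mathbb R^K$ and $\gamma\in(0,1)$. Let $P\to\infty$ with

$$h_\ell=\sqrt P\,\bar h_\ell,\qquad g_\ell=\kappa r_\ell h_\ell,\qquad r_\ell=1+\delta\xi_\ell,\qquad \delta=P^{-\gamma/2}. \tag{6}$$

For non-constant $\xi$ we have $\bar C=\frac{1-\gamma}2\log P+O(1)$. Put $m=K(K-1)+1$.

**Theorem 2.** *For the family (6) and almost every $\xi$:*

*(a) If $\gamma>1/K$, then (5) holds for all large $P$.*

*(b) If $\gamma>1/m$, then $\bar C-C_\Sigma\to0$.*

*(c) If $\gamma<1/K$, then (5) fails for all large $P$. If $\gamma<1/m$, then $\bar C-C_\Sigma\to\infty$.*

**Remark 2.** The two thresholds correspond to the pre-logs $\frac{K-1}K$ and $\frac{K(K-1)}{K(K-1)+1}$, which are those of [2] and [1], respectively.

Our last result concerns two users with nonzero gains. Let

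$$\alpha=\frac{h_1g_2}{h_2g_1},\qquad \beta=\frac{g_2^2}{1+\|\mathbf g\|^2}.$$

**Theorem 3.** *(a) If $\beta\le\alpha<1$, $\alpha h_2^2\le(2-\alpha)g_2^2$ and $(1-\alpha)g_2^2\ge2\alpha$, then every achievable pair satisfies*

$$2R_1+R_2\le\frac12\log\left[(1-\beta)\Big(h_2^2+\frac1{1-\alpha}\Big)\right]. \tag{7}$$

*(b) Fix $\mathbf h,\mathbf g$ with $g_2^2/\|\mathbf g\|^2\le\alpha<1$ and $\alpha h_2^2\le(2-\alpha)g_2^2$, where $\alpha$ lies outside a fixed null set. Give each user power $P$, so that the gains become $\sqrt P\,\mathbf h,\sqrt P\,\mathbf g$. Put*

$$\Theta=\frac12\log\frac{Ph_2^2g_1^2}{g_1^2+g_2^2}.$$

*For every $\epsilon_0>0$, uniformly in $0\le R_2\le(\frac13-\epsilon_0)\Theta$, the largest achievable $R_1$ satisfies $2R_1+R_2=\Theta+o(1)$ as $P\to\infty$.*

The s.d.o.f. region has the side $2d_1+d_2=1$, $0\le d_2\le\frac13$ [8]. Part (b) locates this side with vanishing gap, except near the corner. Taking $R_2=0$ gives the following.

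**Corollary 2.** *Under the assumptions of Theorem 3(b), the Gaussian wiretap channel with sender 1 and helper 2 has secrecy capacity $\Theta/2+o(1)$. For example, if $\mathbf h=(\alpha,1)$ and $\mathbf g=(1,1)$, the capacity is $\frac14\log(P/2)+o(1)$ for almost every $\alpha\in[\frac12,1)$.*

## IV. The achievability schemes and analysis of security

As in [1], each scheme has a lattice inner layer and an i.i.d. outer layer. In our inner layer the inputs are exactly Gaussian. Their residues modulo lattices either carry messages or are made public. Residues of Gaussian vectors were used for key generation in [16].

### A. Codebook construction and weak secrecy

The outer layer is standard wiretap coding for the MAC (compare [4], [20]). We include the version we need.

**Lemma 1.** *Let $(D_\ell,U_\ell,X_\ell)$, $\ell=1,\dots,K$, be independent triples with $X_\ell\in\mathbb R^n$ and $\mathbb E\|X_\ell\|^2\le n$. Put*

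$$p_\ell=I(U_\ell;Y|D,U^{\ell-1}),\qquad q_\ell=I(U_\ell;Y_E|D,U^{\ell-1}).$$

*If $p_\ell\ge q_\ell$ for all $\ell$, the rates $(p_\ell-q_\ell)/n$ are achievable. In all cases,*

$$nC_\Sigma\ge I(U;Y|D)-I(U;Y_E|D).$$

*Proof.* Draw $B$ independent copies of $D$ and make them part of the code. User $\ell$ draws $\exp(B(p_\ell-\epsilon)^+)$ codewords from the law of $U_\ell$ given $D_\ell$. It splits them into bins of size $\exp(B(\min\{p_\ell,q_\ell\}-\epsilon)^+)$. The message selects a bin, and the user picks a uniform codeword index $J_\ell$ in that bin. It then generates its input from the law of $X_\ell$ given $(U_\ell,D_\ell)$.

By random coding with successive decoding, $J$ can be recovered from $Y^B$, and also from $(Y_E^B,W)$. On average over codes, $I(J;Y_E^B)\le B\sum q_\ell$. Fix a code with both decoding properties that satisfies this bound up to $o(B)$. Then

$$I(W;Y_E^B)=I(J;Y_E^B)-I(J;Y_E^B|W)\le B\sum_\ell(q_\ell-p_\ell)^++BK\epsilon+o(B). \tag{8}$$

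After we append $\epsilon B$ idle blocks, the power constraint fails with probability $o(1)$, and the code can be chosen with this property too. Sending zero in that event changes the leakage by $o(B)$. This proves the first claim.

For the second claim, the same code has $H(J|Y^B)=o(B)$ and

$$H(J|Y_E^B)\ge B\sum_\ell(p_\ell-q_\ell)-BK\epsilon-o(B).$$

Repeat the construction with the indices $J_\ell$ as the new variables $U_\ell$ and with $D$ constant. Each new difference $p_\ell-q_\ell$ is at least $-o(B)$, so by (8) the leakage rate is arbitrarily small. The new differences sum to $H(J|Y_E^B)-o(B)$. ∎

For the inner layer, recall that a Gaussian vector $G$ and lattices $\Lambda'\subseteq\Lambda$ satisfy

$$\mathsf h(G\bmod\Lambda)\le\min\{\mathsf h(G),\log\operatorname{vol}\Lambda\}, \tag{9}$$

$$H(G\bmod\Lambda'\mid G\bmod\Lambda)=\mathsf h(G\bmod\Lambda')-\mathsf h(G\bmod\Lambda). \tag{10}$$

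Here $\operatorname{vol}$ denotes covolume. Identity (10) also holds with $G$ in place of $G\bmod\Lambda'$.

**Lemma 2.** *Let $F$ be a totally real number field of degree $k$, embedded in $\mathbb R^k$ by its real embeddings; $F=\mathbb Q$ is allowed. Fix $t>0$, a nonzero $\theta\in F$, finitely many rank-$k$ lattices $M\subset F$, and finitely many nondegenerate Gaussian laws on $\mathbb R^k$. For each $n\ge2$ there are lattices $\Lambda(M)\subset\mathbb R^{kn}$ of covolume $(t\operatorname{vol}M)^n$ with two properties:*

- *The map $M\mapsto\Lambda(M)$ respects inclusions, intersections and multiplication by $\theta$.*
- *If $G$ consists of $n$ independent samples of one of the laws, then (9) is an equality up to $O(\sqrt n)$ for every $\Lambda(M)$.*

The proof is in Appendix D. Translations do not change entropy modulo a lattice, so the lemma also applies after conditioning on jointly Gaussian variables.

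### B. Alignment at a virtual receiver: achievability of Theorem 1

Let the inputs be i.i.d. standard Gaussian. Equation (2) says that $c+\rho=\rho\mu\sigma_g$. Hence $\mathbf b\cdot\mathbf h=\sigma_h(1-1/\mu)$ and $\mathbf b\cdot\mathbf g=\rho\sigma_g(\mu-1)$, which give

$$(I+\mathbf g\mathbf g^T)^{-1}\mathbf b=\mathbf h-\rho\mu\mathbf g=\mu(I+\mathbf h\mathbf h^T)^{-1}\mathbf b.$$

The two inverse matrices are the covariances of $X$ given $Y_E$ and given $Y$. Taking inner products with $\mathbf b$, we get

$$\operatorname{Var}(\mathbf b\cdot X|Y_E)=s^2:=(\mu-1)(1-\rho^2),\qquad \operatorname{Var}(\mathbf b\cdot X|Y)=s^2/\mu. \tag{11}$$

We therefore align the users at a virtual receiver with gain vector $\mathbf b$.

*Encoding.* Assume Condition A and put $v=\frac12\log(2\pi e s^2)$. Take $\Lambda\subset\mathbb R^n$ of covolume $e^{nv}$ from Lemma 2, with $F=\mathbb Q$ and the finitely many variances that occur below. Define

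$$V_\ell=b_\ell X_\ell,\qquad \Phi_\ell=V_\ell\bmod\Lambda.$$

*The receiver.* Fix a user $i$ and let $\Phi_{-i}$ denote the other residues. Given $\Phi_{-i}$, the residue $\Phi_i$ is a translate of $\sum_\ell V_\ell\bmod\Lambda$. By (9) and (11),

$$\mathsf h(\Phi_i|Y,\Phi_{-i})\le nv-n\bar C. \tag{12}$$

*The eavesdropper.* In each channel use, the inverse covariance of $V$ given $Y_E$ is the quadratic form $q$ in the brackets of (4). Let $\mathbf w_1,\dots,\mathbf w_{K-1}$ be the vectors in Condition A. Choose a basis $\mathbf u_1,\dots,\mathbf u_{K-1}$ of the lattice of zero-sum integer vectors whose first $j$ members span the same real space as $\mathbf w_1,\dots,\mathbf w_j$, for every $j$. Adding $\mathbf u_K=(1,0,\dots,0)$ gives a basis of $\mathbb Z^K$.

Write $V=\sum_jS_j\mathbf u_j$. Then $S_K=\sum_\ell V_\ell$, which has variance $s^2$ given $Y_E$. For $j<K$, the reciprocal of $\operatorname{Var}(S_j|Y_E,S_{j+1},\dots,S_K)$ is the squared $q$-distance from $\mathbf u_j$ to the span of the earlier basis vectors. This is at most $q(\mathbf w_j)\le s^{-2}$. So all $K$ conditional variances are at least $s^2$.

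The change from $V$ to $S$ is unimodular, so it preserves entropy modulo $\Lambda^K$. The chain rule and Lemma 2 give

$$\mathsf h(\Phi|Y_E)\ge\sum_{j=1}^K\mathsf h(S_j\bmod\Lambda\mid Y_E,S_{j+1},\dots,S_K)\ge Knv-o(n). \tag{13}$$

Every conditional entropy of $\Phi_{-i}$ is at most $(K-1)nv$. Thus (12) and (13) imply both

$$I(\Phi_i;Y|\Phi_{-i})-I(\Phi_i;Y_E|\Phi_{-i})\ge n\bar C-o(n), \tag{14}$$

$$I(\Phi;Y)-I(\Phi;Y_E)\ge n\bar C-o(n). \tag{15}$$

Apply Lemma 1 with $U_i=\Phi_i$, with $D_\ell=\Phi_\ell$ for $\ell\ne i$, and with all other auxiliary variables constant. By (14), user $i$ achieves $\bar C$. Time sharing over $i$ gives (5).

*Condition B.* Exchange the roles of the two outputs, so that $\Phi_\ell=a_\ell X_\ell\bmod\Lambda$. Inequality (15) becomes

$$I(\Phi;Y_E)-I(\Phi;Y)\ge\tfrac n2\log\nu-o(n).$$

Now take $D=\Phi$ and $U=X$ in Lemma 1. Since $\Phi$ is a function of $X$,

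$$I(X;Y|\Phi)-I(X;Y_E|\Phi)\ge\frac n2\log\frac{\sigma_h}{\sigma_g}+\frac n2\log\nu-o(n)=n\bar C-o(n). \tag{16}$$

Suppose also that $K=2$. By the exchanged form of (11), $\mathsf h(\mathbf a\cdot X|Y_E)\le\log\operatorname{vol}\Lambda$. Lemma 2 and (10) then give $H(\mathbf a\cdot X|Y_E,\Phi)=o(n)$, and so $H(X_2|X_1,Y_E,\Phi)=o(n)$. Consequently

$$I(X_2;Y|X_1,\Phi)-I(X_2;Y_E|X_1,\Phi)\le o(n).$$

Subtracting this from (16) shows that $U_1=X_1$, with $U_2$ constant, achieves $R_1=\bar C$. The same holds for user 2, which gives (5). ∎

### C. A two-user scheme over a number field

After rescaling, a two-user channel with nonzero gains reads

$$Y=\alpha X_1+X_2+Z,\qquad Y_E=X_1+X_2+\tau Z_E, \tag{17}$$

with $\tau=|h_2/g_2|$ and powers $P_1=h_2^2g_1^2/g_2^2$, $P_2=h_2^2$.

We will approximate $\alpha$ by a totally real algebraic number $\theta$ of degree $k\ge2$. Let its conjugates be $\theta_1,\dots,\theta_k$ and its primitive minimal polynomial be $Az^k+\dots+A_0$, with $A>0$. In each channel use, user $\ell$ draws a Gaussian vector $\bar X_\ell\in\mathbb R^k$ with independent coordinates. It transmits only the first coordinate, which has variance $P_\ell$. With coordinatewise multiplication, put

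$$T=\bar X_1+\bar X_2,\qquad S=\theta\bar X_1+\bar X_2,\qquad R^*=\mathsf h(\bar X_1|T)-\mathsf h(S|Y)-\log A. \tag{18}$$

**Lemma 3.** *Let $R'=\min\{R^*,\log|AA_0|\}$. Then $C_\Sigma\ge R'$. If $R^*\ge\log A$, the pair $(\log A,\ R'-\log A)$ is achievable.*

*Proof.* Define

$$M=\mathbb Z+\mathbb Z\theta+\dots+\mathbb Z\theta^{k-1},\quad M^+=M+\theta M,\quad M_1=M\cap\theta^{-1}M,\quad M_2=\theta M_1.$$

Primitivity gives $[M^+:M]=A$. Multiplication by $\theta$ identifies $M/M_1$ with $M^+/M$, so $[M:M_1]=A$. Since $\prod|\theta_j|=|A_0|/A$, we get $[M:M_2]=|A_0|$. Each generator of $M$ lies in $M_1$ or $M_2$, so $M_1+M_2=M$ and $[M:M_1\cap M_2]=|AA_0|$.

Apply Lemma 2, choosing $t$ so that $\frac1n\log\operatorname{vol}\Lambda(M^+)$ equals the per-symbol entropy $\mathsf h(S|Y)$. Over blocks of length $n$, put

$$D_\ell=\bar X_\ell\bmod\Lambda(M),\qquad U_\ell=\bar X_\ell\bmod\Lambda(M_\ell).$$

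If $x_1,x_2\in\Lambda(M)$ and $\theta x_1+x_2=0$, then $x_\ell\in\Lambda(M_\ell)$. Hence $(S,D)$ determines $U$. Also, $D$ determines $S\bmod\Lambda(M^+)$. By (10) and Lemma 2,

$$H(U|Y,D)\le H(S\mid Y,\ S\bmod\Lambda(M^+))=o(n).$$

The output $Y_E$ is a noisy function of $T$. Given $T$, the variables $D$ and $U$ are equivalent to the residues of $\bar X_1$ modulo $\Lambda(M)$ and $\Lambda(M_1\cap M_2)$, respectively. Thus (9), (10) and Lemma 2 give

$$H(U|Y_E,D)\ge H(U|T,D)\ge nR'-o(n).$$

Lemma 1 now gives $C_\Sigma\ge R'$.

If $R^*\ge\log A$, the same argument with $M_1$ gives $H(U_1|Y_E,D)=n\log A-o(n)$. The first claim of Lemma 1 then gives the stated pair. When $R'=\log A$, take $U_2$ constant. ∎

### D. Cooperative jamming with unequal powers: Theorem 2(b) for $K\ge3$

Appendix B shows that in the family (6)

$$\mu=(1+o(1))\,\delta^2P\,\min_t\sum_\ell\bar h_\ell^2(\xi_\ell-t)^2. \tag{19}$$

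Fix a small $\epsilon>0$ and then a large integer $k$. Put

$$\eta=1/\log P,\qquad Q=\delta^{-(1-\epsilon)/k},\qquad \Delta=1/(\eta^3Q),\qquad e_{ij}=r_j/r_i-1.$$

The following lemma is proved in Appendix D.

**Lemma 4.** *Let $K\ge3$ and $\gamma>1/m$. For almost every $\xi$, small enough $\epsilon$, large enough $k$ and all large $P$, some $\mathbf u\in[1,2]^k$ has both of these properties.*

*(i) $|\mathbf u\cdot\mathbf w|\ge\eta^kQ^{1-k}$ for all nonzero $\mathbf w\in\mathbb Z^k$ with $\|\mathbf w\|_\infty\le2Q/\eta$.*

*(ii) For $|x|\le\sqrt P$, the array $(xe_{ij}u_a)_{i,j,a}$ has sup-distance greater than $\Delta$ from every nonzero integer array.*

*Encoding.* Let $\omega=\sqrt P\,\mathbf u/(Q\|\mathbf u\|)$. Draw independent vectors $V_{ij}\sim\mathcal N(0,s_{ij}^2I_k)$ with

$$s_{i1}=(1-\eta)|\bar h_i|Q,\qquad s_{jj}=\eta Q\ \ (j\ge2),\qquad s_{ij}=\eta^2Q\ \ (j\ge2,\ i\ne j).$$

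User $i$ sends $X_i$ given by

$$h_iX_i=\sum_j\frac{r_j}{r_i}\,\omega\cdot V_{ij}.$$

Its power is $(1-\eta)^2+O(\delta+\eta^2)\le1$. In Lemma 1 take $n=1$, $U_i=(V_{ij})_{j\ne i}$ and $D_i=(V_{ij}\bmod\mathbb Z^k)_j$. The vector $V_{ii}$ is the jamming signal.

Put $T_j=\sum_iV_{ij}$, $T_0=\sum_{j=1}^KT_j$ and $T'=(T_2,\dots,T_K)$. Then

$$Y_E=\kappa\sum_{j=1}^K r_j\,\omega\cdot T_j+Z_E,\qquad Y=\omega\cdot T_0+E+Z,\qquad E=\sum_{i\ne j}e_{ij}\,\omega\cdot V_{ij}.$$

Given $D$, all the $V_{ij}$ are discrete. Since $Y_E$ is a noisy function of $(T_0,T')$, Lemma 1 gives

$$C_\Sigma\ge I(U;Y|T_0,D)-I(U;T'|T_0,D)-H(T_0|Y,D). \tag{20}$$

We use one further fact. For a Gaussian vector $G$ of fixed dimension $d$, Jensen's inequality and Parseval's identity give

$$0\le-\mathsf h(G\bmod\mathbb Z^d)\le\log\sum_{\mathbf w\in\mathbb Z^d}e^{-4\pi^2\operatorname{Var}(\mathbf w\cdot G)}. \tag{21}$$

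By a packing bound, the right side tends to zero if $\min_{\mathbf w\ne0}\operatorname{Var}(\mathbf w\cdot G)\to\infty$.

*Decoding.* Given $D$, the vector $T_0$ lies in a known translate of $\mathbb Z^k$. It lies in the box $\|T_0\|_\infty\le Q/\eta$ except with probability smaller than any power of $1/P$. By Lemma 4(i), the values of $\omega\cdot T_0$ in this box are separated by $\Omega(\sqrt P\delta^{1-\epsilon}\eta^k)$. The standard deviation of $E+Z$ is $O(\delta\sqrt P)$.

Nearest-point decoding in the box therefore fails with probability $P^{-\Omega(1)}$. The error vector is integral and has second moment $P^{O(1)}$, so its entropy tends to zero. Hence $H(T_0|Y,D)=o(1)$.

*Leakage.* Let $J=(V_{22},\dots,V_{KK})$ and $J_0=\sum_jV_{jj}$. By (10) and (21),

$$H(T'|T_0,D)\le\mathsf h(T')+o(1),\qquad H(T'|U,T_0,D)\ge\mathsf h(J|J_0).$$

The chosen variances give $\mathsf h(T')-\mathsf h(J)=O(\eta^2)$ and $I(J;J_0)=O(\eta^2)$. Hence the second term of (20) is $o(1)$.

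*Rate.* Let $V'$ collect all $V_{ij}$ except $V_{11}$. Given $T_0$, the variable $D$ is equivalent to $V'\bmod1$, whose entropy is at most zero. Therefore

$$I(U;Y|T_0,D)\ge\tfrac12\log\big(1+\operatorname{Var}(E|T_0)\big)+\mathsf h(V'\bmod1\mid T_0,E+Z). \tag{22}$$

We have

$$\operatorname{Var}(E|T_0)=PQ^{-2}\min_t\sum_{i,j}s_{ij}^2(e_{ij}-t)^2.$$

Since $e_{i1}=\delta(\xi_1-\xi_i)+O(\delta^2)$, this equals $(1+o(1))\mu$ by (19).

It remains to bound the last term of (22). Write $E=\mathbf z\cdot V'$, where $\mathbf z=(e_{ij}\omega_a)$. The covariance of $V'$ given $T_0$ is at least $\frac12\eta^4Q^2I$. Thus every nonzero integer array $\mathbf w$ satisfies

$$\operatorname{Var}(\mathbf w\cdot V'|T_0,E+Z)\ge\min_t\left[\tfrac12\eta^4Q^2\|\mathbf w-t\mathbf z\|^2+t^2\right]\ge\frac1{2\eta^2}.$$

The last step is immediate for $|t|>1/\eta$, and follows from Lemma 4(ii) otherwise. By (21), the last term of (22) tends to zero. So $C_\Sigma\ge\bar C-o(1)$. ∎

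## V. Converse bounds

In this section all signals are blocks of length $N$. We subtract the means of the inputs, so distinct inputs are orthogonal. The joint law of the two noises does not affect $\mathcal C$. For any such law, Fano's inequality and secrecy give

$$N\sum_\ell R_\ell\le I(W;Y)-I(W;Y_E)+o(N)\le I(X;Y|Y_E)+o(N). \tag{23}$$

### A. Converse of Theorem 1

This is the Sato-type argument of [11], [12]. Give the noises correlation $\rho$. The average power of $Y-\rho\mu Y_E$ is nondecreasing in each input power. At full power it equals

$$\sigma_h-(c+\rho)^2/\sigma_g=\mu(1-\rho^2).$$

Hence $\mathsf h(Y|Y_E)\le\frac N2\log(2\pi e\mu(1-\rho^2))$. Also $\mathsf h(Y|X,Y_E)=\frac N2\log(2\pi e(1-\rho^2))$. So (23) gives $C_\Sigma\le\bar C$. ∎

### B. Proof of Theorem 2(c)

We repeat the argument of [7], [8] to check that its constants are uniform in the family (6). Let $\tilde X_\ell$ be $h_\ell X_\ell$ plus independent Gaussian noise of a small fixed variance. We may realize $Y$ and $Y_E$ as noisy versions of $\sum\tilde X_\ell$ and $\kappa\sum r_\ell\tilde X_\ell$.

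For each $i$ we have $\mathsf h(Y_E)\ge\mathsf h(\tilde X_i)-O(N)$. Thus (23) gives

$$N\sum_\ell R_\ell\le I(X;\tilde X)-I(X;Y_E)+o(N)\le\sum_{j\ne i}\mathsf h(\tilde X_j)+O(N).$$

For each $j$, reliability gives

$$N\sum_{\ell\ne j}R_\ell\le\mathsf h(Y)-\mathsf h(\tilde X_j)+o(N).$$

Adding the latter inequalities for $j\ne i$ to the former,

$$R_i+(K-1)\sum_\ell R_\ell\le\frac{K-1}2\log P+O(1).$$

In particular $R_i\le\frac{1-1/K}2\log P+O(1)$. Summing over $i$ gives $C_\Sigma\le\frac{1-1/m}2\log P+O(1)$. Comparison with (19) proves both claims. ∎

### C. Proof of Theorem 3(a)

We use the form (17). The hypotheses give $1-\alpha^2\tau^2\ge(1-\alpha)^2$ and $(1-\alpha)P_2\ge2\alpha\tau^2$. Also $\beta=P_2/(P_1+P_2+\tau^2)$. Let $V=X_2+\tilde Z$, where $\tilde Z$ is fresh standard Gaussian noise.

*Step 1: the sum rate.* Couple the noises by $Z=\alpha\tau Z_E+Z'$, with $Z'$ independent of $Z_E$. Then $Y-\alpha Y_E=(1-\alpha)X_2+Z'$, and $Z'$ has variance at least $(1-\alpha)^2$. By (23),

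$$N(R_1+R_2)\le\mathsf h(V|Y_E)-\tfrac N2\log(2\pi e)+o(N). \tag{24}$$

*Step 2: an auxiliary estimate of $X_2$.* Put $v_0=(1-\beta)P_2$ and $v_1=(1-\alpha)P_2\le v_0$. Define $t$ by $1/v_1=1/v_0+1/t$, and let $G$ be fresh Gaussian noise of variance $t$. If $t=\infty$, omit the observation $X_2+G$ below. Set

$$S=\lambda_1Y_E+\lambda_2(X_2+G),\qquad \lambda_1=\frac{v_1}{P_1+\tau^2},\qquad \lambda_2=\frac{v_1}t.$$

At full power this is the linear least-squares estimate of $X_2$, with error $v_1$. The error is nondecreasing in each input power, so $\mathbb E\|X_2-S\|^2\le Nv_1$. Likewise $\mathbb E\|X_2-\beta Y_E\|^2\le Nv_0$. It follows that

$$\mathsf h(V-S)\le\tfrac N2\log(2\pi e(1+v_1)), \tag{25}$$

$$\mathsf h(V|Y_E)-\mathsf h(V|S)\le I(X_2;X_2+G|Y_E)\le\tfrac N2\log\Big(1+\frac{v_0}t\Big)=\tfrac N2\log\frac{v_0}{v_1}. \tag{26}$$

The choice of $v_1$ makes $\lambda_1+\lambda_2=1-v_1/P_2=\alpha$. Hence $S$ equals $\alpha X_2+\lambda_1X_1$ plus independent Gaussian noise of variance

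$$\lambda_1^2\tau^2+\lambda_2v_1\ge(\lambda_1^2+2\alpha\lambda_2)\tau^2\ge\alpha^2\tau^2.$$

*Step 3: an independent copy of user 1.* The use of a copy here is in the spirit of entropic sumset inequalities [19]. Let $(W_1',X_1')$ be a copy of $(W_1,X_1)$ independent of everything above. Put

$$Y'=\alpha X_1'+V,\qquad Y_E'=\alpha X_1'+S.$$

The pair $(W_1',Y')$ has the law of $(W_1,Y)$. By Step 2, $Y_E'$ is obtained from an eavesdropper output for the inputs $(X_1',X_2)$ by scaling it and adding an independent signal. Hence $I(W_1';Y_E')=o(N)$.

Since $Y'-Y_E'=V-S$, Fano's inequality gives

$$\begin{aligned}NR_1&\le I(W_1';V-S\mid Y_E')+o(N)\\&\le\mathsf h(V-S)-\mathsf h(V-S\mid S,X_1',W_1')+o(N)\\&=\mathsf h(V-S)-\mathsf h(V|S)+o(N).\end{aligned} \tag{27}$$

Add (24) and (27), and apply (25) and (26). The result is

$$2R_1+R_2\le\tfrac12\log\frac{v_0(1+v_1)}{v_1},$$

which is (7). ∎

## VI. Numerical examples

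The table evaluates Theorem 1. For two users we take $\mathbf w=(1,-1)$. For three users we take $(1,-1,0)$ and $(0,1,-1)$.

| $\mathbf h$ | $\mathbf g$ | $\rho$ | Condition | Left side of the condition | $C_\Sigma$ (bits) |
|---|---|---|---|---|---|
| $(10,9)$ | $(9,10)$ | $4/15$ | A | $0.50$ | $\frac12\log_2\frac{26}7\approx0.947$ |
| $(10,9)$ | $(18,20)$ | $0.1570$ | B | $0.25$ | $0.831$ |
| $(11,10,9)$ | $(9,10,11)$ | $0.1002$ | A | $0.62,\ 0.94$ | $1.648$ |

The receiver's total SNR is between 22 and 25 dB. In each row the conditions hold strictly, so the capacity region is (5) throughout a neighborhood. The full-power i.i.d. Gaussian rate $[\frac12\log(\sigma_h/\sigma_g)]^+$ is zero in all three cases. In the second row the eavesdropper has the stronger link from both users.

## VII. Conclusion

We found the exact sum secure capacity of the GW-MAC on open sets of non-degraded channels for every number of users, and the whole region under Condition A. For generic nearly parallel gains, the optimal s.d.o.f. marks the point at which the Sato-type bound stops being asymptotically tight. For two users in an explicit range, a new converse gives the exact high-SNR constant on one side of the region for almost all gains.

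Three questions remain open: the behavior at the two critical exponents, whether the gap in Theorem 2(b) is eventually zero when $\gamma\le1/K$, and the constant term of the sum capacity for fixed generic gains.

## Appendix

Call $\mathbf x\in\mathbb R^d$ *extremal* if for every $\epsilon>0$ there is $c_\epsilon>0$ such that

$$|\mathbf w\cdot\mathbf x|\ge c_\epsilon\|\mathbf w\|^{1-d-\epsilon}\qquad\text{for all nonzero }\mathbf w\in\mathbb Z^d.$$

Almost every vector is extremal, by the Borel–Cantelli lemma. We also use the following case of the Kleinbock–Margulis theorem [21]: for almost every point of $\mathbb R^j$, the vector of all its monomials up to a fixed degree, including the constant monomial, is extremal.

**Lemma 5.** *If $\mathbf x$ is extremal and $\epsilon>0$, then for all large $Q$ the lattice $\mathbb Z^d$ has a basis whose members satisfy $\|\mathbf w\|\le Q$ and $|\mathbf w\cdot\mathbf x|\le Q^{1-d+\epsilon}$.*

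*Proof.* The convex body $\{\|\mathbf w\|\le L,\ |\mathbf w\cdot\mathbf x|\le L^{1-d}\}$ has volume of order one. By extremality, its first minimum is at least $L^{-o(1)}$. By Minkowski's second theorem, its last minimum is at most $L^{o(1)}$. A basis exists within a factor $d$ of the last minimum. Take $L=Q^{1-\epsilon'}$ with $\epsilon'$ small. ∎

### A. Proof of Corollary 1

For (a), take $\mathbf w=(1,-1)$. By (11),

$$\sigma_gs^2=\|\mathbf b\|^2+(g_1b_2-g_2b_1)^2.$$

So the left side of (4) equals $\sigma_gs^4/(b_1b_2)^2$. Condition B is symmetric.

For (b), the quantities in (2) and (3) are continuous at $(t\mathbf g^0,\mathbf g^0)$. At that point $\rho=1/t$ and $\mathbf b=(t-1/t)\mathbf g^0$. Let $\mathbf w$ have entries $w_1=1$, $w_\ell=-1$ and zeros elsewhere. The left side of (4) is then

$$\frac{\|\mathbf g^0\|^2}{1+\|\mathbf g^0\|^2}\left(\frac1{(g_1^0)^2}+\frac1{(g^0_\ell)^2}\right)<1.$$

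Hence Condition A holds in a neighborhood. ∎

### B. Remaining parts of Theorem 2

*Proof of (19).* Put $\Gamma=\|\mathbf h\|^2\|\mathbf g\|^2-c^2$. In the family (6),

$$\Gamma=\kappa^2\|\mathbf h\|^2\delta^2P\min_t\sum_\ell\bar h_\ell^2(\xi_\ell-t)^2,\qquad c\sim\kappa\|\mathbf h\|^2.$$

Equation (2) reads $c(1+\rho^2)=\rho(\|\mathbf h\|^2+\|\mathbf g\|^2+\Gamma)$. Since $\delta^2P\to\infty$, we get $\rho\sim c/\Gamma=O(1/(\delta^2P))$ and $\rho c\to\infty$. Thus $\mu\sim\|\mathbf h\|^2\Gamma/c^2$, which is (19).

*Part (a).* We have $b_\ell\sim h_\ell$ and $g_\ell/b_\ell=\psi(\kappa r_\ell)$, where $\psi(z)=z/(1-\rho z)$. Near $\kappa$, $\psi'=O(1)$ and $\psi''=O(|\rho|)$. For zero-sum $\mathbf w$, Taylor's formula gives

$$\sum_\ell g_\ell w_\ell/b_\ell=O(\delta|\mathbf w\cdot\xi|+\|\mathbf w\|/P).$$

So the left side of (4) is $O(\delta^2\|\mathbf w\|^2+\delta^4P(\mathbf w\cdot\xi)^2)$.

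Apply Lemma 5 to $(\xi_\ell-\xi_K)_{\ell<K}$ with $Q=\delta^{-1+\epsilon}$. It gives $K-1$ independent zero-sum vectors for which this expression is $O(\delta^{2\epsilon}+\delta^{2K-O(\epsilon)}P)$. This tends to zero when $\gamma>1/K$ and $\epsilon$ is small. Hence Condition A holds for large $P$.

*Part (b) for $K=2$.* Let $\xi_1\ne\xi_2$ and $\gamma>1/3$. Label the users so that $\alpha>1$, and put $x=1/(\alpha-1)\asymp1/\delta$. Choose $y\in[\frac12,\frac32)$ with $y-x\in\mathbb Z$. Round the two lowest coefficients of

$$(z-x)\big((z+y/2)^2-\tfrac1{64}\big)$$

to integers. This gives a monic integer cubic $f$ that differs from the displayed one by $O(1+|z|)$. Sign changes show that its roots are

$$\zeta_1=x+O(1/x),\qquad \zeta_{2,3}=-y/2\pm\tfrac18+O(1/x).$$

The last two stay in a compact subset of $(-1,0)$. If $f$ were reducible, $\zeta_1$ would be an integer root, and $\zeta_2\zeta_3\in(0,1)$ would be an integer. So $f$ is irreducible.

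Let $\theta_j=1+1/\zeta_j$. Their minimal polynomial is $\pm(z-1)^3f(1/(z-1))$, which is primitive because its value at $1$ is $\pm1$. Hence

$$A=|f(0)|\asymp1/\delta,\qquad |A_0|=|f(-1)|\asymp1/\delta,\qquad \prod_j|\theta_j-1|=1/A.$$

Moreover $\theta_1=\alpha+O(\delta^3)$ and $\theta_2,\theta_3<0$.

Since $S=(\theta-1)\bar X_1+T$, definition (18) becomes $R^*=\mathsf h(S|T)-\mathsf h(S|Y)$. In coordinates $j=2,3$, give $\bar X_1$ variance $1$ and $\bar X_2$ variance $|\theta_j|$. Then $S_j$ and $T_j$ are independent, so these coordinates contribute zero to $R^*$. In the first coordinate,

$$\operatorname{Var}(S_1|Y)\le1+(\theta_1-\alpha)^2P_1. \tag{28}$$

The right side is $1+O(\delta^6P)=1+o(1)$. By (19),

$$R^*\ge\frac12\log\frac{(\theta_1-1)^2P_1P_2}{P_1+P_2}-o(1)=\bar C-o(1).$$

Finally, $|AA_0|\asymp\delta^{-2}$ is much larger than $\sqrt\mu\asymp\delta\sqrt P$. Lemma 3 gives $C_\Sigma\ge\bar C-o(1)$. ∎

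### C. Proof of Theorem 3(b)

For large $P$, part (a) applies and gives $2R_1+R_2\le\Theta+o(1)$.

For achievability, assume that $(\alpha,1)$ and $(\alpha^2,\alpha,1)$ are extremal, as they are for almost every $\alpha$. In the form (17), $\Theta=\frac12\log\frac{P_1P_2}{P_1+P_2}$. Fix $\eta\in(0,\alpha^2)$ and a small $\epsilon>0$. Define $L$ by

$$\log L=(\Theta-R_2)/2-\eta/\alpha.$$

Then $\log L\ge(\frac13+\frac{\epsilon_0}2)\Theta-O(1)$.

The vector $L(1,-\alpha-\eta/\alpha,\eta)$ is orthogonal to $(\alpha^2,\alpha,1)$. Expand it in the basis from Lemma 5 with $Q=L^{1-\epsilon}$. Its coefficients have size $L^{O(1)}$. Round them to integers, keeping the third nonzero. Then change the second by $L^{o(1)}$ to make it coprime to the third. This is possible because, by inclusion–exclusion, the gaps between integers coprime to $j$ are $|j|^{o(1)}$.

We obtain a primitive polynomial $f(z)=Az^2+A_1z+A_0$ with

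$$(A,A_1,A_0)=L(1,-\alpha-\eta/\alpha,\eta)+o(L),\qquad |f(\alpha)|\le L^{-2+4\epsilon}.$$

Its roots are real, with $\theta_1=\alpha+O(L^{-3+4\epsilon})$ and $\theta_2=\eta/\alpha+o(1)$. A rational root would have denominator at most $A$. By extremality of $(\alpha,1)$, no such rational is this close to $\alpha$. So $f$ is irreducible.

In the second coordinate, give $\bar X_1$ variance $1/\theta_2$ and $\bar X_2$ variance $1$. This coordinate contributes $-\log(1+\theta_2)$ to $\mathsf h(\bar X_1|T)-\mathsf h(S|Y)$. If $\epsilon$ is small in terms of $\epsilon_0$, the right side of (28) is $1+o(1)$. Hence, for large $P$,

$$R^*-\log A\ge\Theta-2\log L-\log(1+\eta/\alpha)-o(1)\ge R_2.$$

Also $\log|A_0|\ge R_2$. By Lemma 3, $(\log A,R_2)$ is achievable, and

$$\log A=(\Theta-R_2)/2-\eta/\alpha+o(1).$$

All estimates are uniform in $R_2$. Letting $\eta\to0$ completes the proof. ∎

### D. Supplementary lemmas

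*Proof of Lemma 2.* We use the averaging construction of [17], [18]. The field $F$ has infinitely many prime ideals of degree one. For such an ideal of large norm $p$, the reduction $\varphi$ to $\mathbb F_p$ is defined at $\theta^{\pm1}$ and maps every given $M$ onto $\mathbb F_p$. Choose a uniform nonzero $\mathbf d\in\mathbb F_p^n$ and put

$$\Lambda(M)=t^{1/k}p^{-1/(kn)}\Big\{x\in M^n:\ \sum_id_i\varphi(x_i)=0\Big\}.$$

These lattices have the stated covolume and the first property.

Let $f$ be the density of $G$. A point $x$ with $\varphi(x)\ne0$ satisfies the congruence with probability at most $1/p$. A nonzero point with $\varphi(x)=0$ has a coordinate whose field norm is $\Omega(p)$ in absolute value. Its length is therefore $\Omega(p^{1/k})$, which still tends to infinity after scaling. By convergence of Riemann sums,

$$\limsup_{p\to\infty}\ \mathbb E_{\mathbf d}\sum_{\lambda\in\Lambda(M)\setminus\{0\}}f(y+\lambda)\le\frac1{\operatorname{vol}\Lambda(M)}$$

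for each $y$, and these expectations are uniformly bounded.

The density of $G\bmod\Lambda(M)$ is $\sum_\lambda f(y+\lambda)$. Jensen's inequality and Fatou's lemma give

$$\begin{aligned}\liminf_{p\to\infty}\mathbb E_{\mathbf d}\,\mathsf h(G\bmod\Lambda(M))&\ge-\mathbb E\log\big(f(G)+1/\operatorname{vol}\Lambda(M)\big)\\&\ge\min\{\mathsf h(G),\log\operatorname{vol}\Lambda(M)\}-\log2-\sqrt{kn/2}.\end{aligned}$$

The last step uses $\operatorname{Var}(\log f(G))=kn/2$. By (9), each of the finitely many deficits is nonnegative. Their sum has mean $O(\sqrt n)$, so one choice of $p$ and $\mathbf d$ serves all of them. ∎

*Proof of Lemma 4.* Choose $\mathbf u$ uniformly in $[1,2]^k$. For nonzero $\mathbf w$,

$$\Pr(|\mathbf u\cdot\mathbf w|<y)\le2y/\|\mathbf w\|_\infty.$$

A union bound shows that (i) fails with probability $O(\eta)$.

For (ii), define three sets of index pairs:

$$\mathcal J_1=\{(i,1):i\ge2\},\qquad \mathcal J_2=\mathcal J_1\cup\{(1,2)\},\qquad \mathcal J_3=\{(i,j):i\ne j\}.$$

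Their sizes are $K-1$, $K$ and $m-1$. For an integer array $(w_{ij})$ we have

$$\sum_{i\ne j}w_{ij}e_{ij}=\sum_{d\ge1}\delta^dL_d(\xi),\qquad L_d=\sum_{i\ne j}w_{ij}(\xi_j-\xi_i)(-\xi_i)^{d-1}.$$

If the array is nonzero and supported on $\mathcal J_d$, then one of $L_1,\dots,L_d$ is a nonzero polynomial:

- On $\mathcal J_1$, the coefficient of $\xi_i$ in $L_1$ is $-w_{i1}$ for $i\ge2$.
- On $\mathcal J_2$, the coefficient of $\xi_1^2$ in $L_2$ is $w_{12}$. If it vanishes, the previous case applies.
- On $\mathcal J_3$, the coefficient of $\xi_i^2\xi_j$ in $L_3$ is $w_{ij}$.

By [21], for almost every $\xi$ there is $\chi>0$ such that nonzero integer polynomials of degree at most three and height $O(Q)$ have absolute value at least $2Q^{-\chi}$ at $\xi$, for large $Q$. Take $k$ large enough that $\delta Q^{\chi+1}\to0$. The first nonzero Taylor term then dominates the remainder. So every nonzero array supported on $\mathcal J_d$ with $\|\mathbf w\|_\infty\le Q$ satisfies

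$$\Big|\sum w_{ij}e_{ij}\Big|\ge\delta^dQ^{-\chi}. \tag{29}$$

For $x>0$, let $\pi(x)$ be the fraction of $y\in[x,2x]$ for which every $ye_{ij}$ is within $2\Delta$ of an integer. We claim that

$$\pi(x)=O(\Delta^{|\mathcal J_d|})\qquad\text{for }x\ge Q^\chi\delta^{-d}. \tag{30}$$

To see this, majorize each condition indexed by $\mathcal J_d$ by a multiple of a Fejér kernel with degree at most $1/\Delta\le Q$ and mean $O(\Delta)$. Majorize the indicator of $[x,2x]$ by a nonnegative function with integral $O(x)$ and Fourier transform supported in $(-1/x,1/x)$. When we integrate the product, (29) eliminates every frequency except zero. This proves (30). Since $|e_{21}|\asymp\delta$, that single condition also gives $\pi(x)=O(\Delta)$ for $x\ge c_0/\delta$, for any fixed $c_0>0$.

Suppose that (ii) fails at some $x$, which we may take positive. The integer array is nonzero and $e_{ij}=O(\delta)$, so $x\ge c_0/\delta$ for a constant $c_0>0$. All the approximations persist, with tolerance $2\Delta$, on an interval of length $\Omega(\Delta/\delta)$ starting at $x$. The coordinates of $\mathbf u$ are independent. By Markov's inequality, the failure probability is

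$$O\Big(\frac\delta\Delta\int_{c_0/\delta}^{2\sqrt P}\pi(x)^k\,dx\Big).$$

Split the integral at $Q^\chi\delta^{-d}$ for $d=1,2,3$, and use $\Delta^k=\delta^{1-\epsilon}\eta^{-3k}$. Up to powers of $\log P$, the bound is

$$Q^{\chi+1}\left[\delta^{1-\epsilon}+\delta^{(K-1)(1-\epsilon)-1}+\delta^{K(1-\epsilon)-2}+\delta^{(m-1)(1-\epsilon)+1}\sqrt P\right].$$

Since $K\ge3$ and $\gamma>1/m$, every term in the brackets is a negative power of $P$ when $\epsilon$ is small. For large $k$, the factor $Q^{\chi+1}$ is an arbitrarily small power of $P$. The failure probability therefore tends to zero, and some $\mathbf u$ satisfies both (i) and (ii). ∎
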